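# OPTIMAL CONVERGENCE RATES FOR INCREMENTAL GRADIENT METHODS WITH A RUNNING AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast Yun's memory efficient incremental gradient method can converge when the regularizer is zero and the scaling matrices are multiples of the identity. Consider sums of $m$ convex quadratics with condition number $\kappa\ge16$. For each horizon, we construct one problem on which every stepsize rule, adaptive or not, and every order of the components leave a relative squared error of order at least $m\sqrt\kappa/(m\sqrt\kappa+k)$ at iteration $k$. A schedule that moves once per pass attains this bound. Hence, in unrestricted dimension, the complexity of the method is $\Theta(m\sqrt\kappa/\varepsilon)$. For full gradients, we prove a lower bound for arbitrary positive averaging weights and show that it has the right order for polynomial and slow exponential forgetting. For prescribed nonnegative stepsizes, we also bound the error in terms of the weight of the first gradient alone, with the best possible constant.

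*Key words and phrases.* incremental gradient method, running average, lower bound, stepsize, residual polynomial.

## 1. Introduction

We study incremental methods for the problem

$$
\min_{x\in\mathbb R^n}\ f(x)+\lambda P(x),\qquad f(x):=\sum_{i=1}^m f_i(x), \tag{1}
$$

where the $f_i$ are smooth, $\lambda>0$, and $P$ is a closed proper convex function. Regularized least squares and logistic regression are standard examples, with one component for each observation.

The aggregated methods of Blatt, Hero and Gauchman [1] and of Tseng and Yun [18] keep one past gradient for each component. Yun [20] reduced their $O(mn)$ storage to $O(n)$ by keeping only a running average:

$$
g^k=\frac{k}{k+1}g^{k-1}+\frac{m}{k+1}\nabla f_{i_k}(x^k),\qquad g^{-1}=0, \tag{2}
$$

$$
d^k=\arg\min_d\Big\{\langle g^k,d\rangle+\tfrac12\langle d,H^kd\rangle+\lambda P(x^k+d)\Big\},\qquad x^{k+1}=x^k+\alpha_kd^k. \tag{3}
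$$

Here $H^k\succ0$ and $\alpha_k\in(0,1]$. For the cyclic order and suitable adaptive stepsizes, he proved that a bounded sequence of iterates has a stationary cluster point. He gave no rate, and he asked whether other stepsize rules can be used. This raises the question of what the best stepsize rule could achieve. The storage limit is not itself an obstacle, since SVRG [8] converges linearly on smooth strongly convex sums with $O(n)$ storage.

Averages of all past gradients have been studied in continuous time by Cabot, Engler and Gadat [2] and by Gadat and Panloup [4]. Orvieto, Kohler and Lucchi [14] derived discrete methods with polynomial forgetting. These works analyze specified dynamics and do not optimize over all stepsizes. The oracle lower bounds [13, 19] do cover all stepsizes, but on smooth strongly convex problems they grow only like $\log(1/\varepsilon)$. The same is true of the recent bound of Kuruzov, Dorofeev and Gasnikov [10] for subspace methods that use slowly forgetting gradient sums. For the heavy-ball method [15], Goujaud, Taylor and Dieuleveut [7] exclude acceleration with constant parameters, and Ma and Zhang [12] exclude Nesterov's convex rate with prescribed schedules. Both use nonquadratic functions. We know of no earlier result that excludes linear convergence of (2)–(3) on strongly convex quadratics for all stepsizes.

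In this paper, we find the optimal rate. We take $P\equiv0$ and $H^k=h_kI$, so that (3) becomes

$$
x^{k+1}=x^k-\gamma_kg^k,\qquad \gamma_k=\alpha_k/h_k. \tag{4}
$$

Any guarantee for general $P$ must cover $P\equiv0$. Some restriction on $H^k$ is necessary, because for $m=1$ the choice $H^0=\nabla^2f$ solves a quadratic problem in one step. Our results are as follows.

- For $\kappa\ge16$ and each horizon $K$, there is a quadratic problem in dimension $m(K+1)$, with condition number at most $\kappa$, on which
$$
\|x^k-x^*\|^2\ge\frac1{90}\,\frac{m\sqrt\kappa}{m\sqrt\kappa+k}\,\|x^0-x^*\|^2,\qquad k\le K,
$$
for all real stepsizes and all orders (Theorem 3.2). A bound of order $1/k$ persists for every $\kappa>1$.

- For $\kappa\ge16$, a fixed schedule with one nonzero step per pass satisfies the reverse inequality, with constant $7$, on all such quadratic problems (Corollary 4.2). The stepsize $\alpha_k=1/(k+1)$, with a suitable constant $h_k$, gives the rate $O(1/k)$ on smooth strongly convex sums whose Hessian is Lipschitz near the solution (Theorem 4.3).

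- For full gradients, the lower bound extends to all positive averaging weights (Theorem 3.1). It has the right order for polynomial and slow exponential forgetting when $\kappa\ge16$ (Corollary 4.2).

- Suppose that the weights and nonnegative stepsizes are prescribed, and that the first full gradient carries a fraction $1/\Lambda$ of the total weight. Then the worst relative squared error is at least $(\ln\kappa)^2/((\ln\kappa)^2+\pi^2\Lambda)$. Over all choices of weights, the constant $\pi^2$ is optimal for every $\kappa>1$ (Theorems 3.3 and 4.4).

For constant heavy-ball parameters, a lower bound follows from the determinant of the iteration matrix. That argument is not enough here: the initial average is zero, only $x^k$ is measured, and any single curvature can be eliminated in one step. Instead, we write the reciprocal of the residual polynomial as the Cauchy transform of a signed measure whose mass is controlled by the weights alone. Such a transform cannot be large on a whole interval. The representation comes from the theory of Stieltjes strings [5], and our estimates are relatives of the weak type inequalities of Loomis [11] and Davis [3].

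Throughout, $\|\cdot\|$ is the Euclidean norm, $x^*$ is the minimizer of $f$, $(t)_+=\max\{t,0\}$, and $\mathrm i$ is the imaginary unit. We fix $0<\mu<L$ and write

$$
\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

## 2. Running average gradient method

In this section we introduce a weighted full gradient version of the method and prove two lemmas needed for the lower bounds. The class of problems is the following.

**Assumption 1.** $P\equiv0$, each $f_i$ is a convex quadratic function, and $\mu I\preceq\nabla^2f\preceq LI$.

For positive weights $w_0,w_1,\dots$, let $W_k=\sum_{j<k}w_j$.

**Algorithm 1** Weighted Running Average Method

Choose $x^0$ and set $S^{-1}=0$. For $k=0,1,\dots$:

**Step 1:** Set $S^k=S^{k-1}+w_k\nabla f(x^k)$.

**Step 2:** Choose $\eta_k\in\mathbb R$ and set $x^{k+1}=x^k-\eta_kS^k$.

For $w_k\equiv1$, this is the method (2), (4) with $m=1$ and $\gamma_k=(k+1)\eta_k$. The weights $(k+1)^{s-1}$ give polynomial forgetting, and the weights $\beta^{-k}$ give an exponential moving average with factor $\beta$.

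Under Assumption 1, we have $x^k-x^*=p_k(\nabla^2f)(x^0-x^*)$, where the *residual polynomials* are defined by

$$
p_0=1,\qquad p_{k+1}(z)=p_k(z)-\eta_kz\sum_{j=0}^kw_jp_j(z). \tag{5}
$$

Thus $\deg p_k\le k$ and $p_k(0)=1$. This description holds for every run, however its stepsizes were selected.

**Lemma 2.1.** *Let $1\le r\le N$ and $q_r=W_r^{-1}\sum_{k<r}w_kp_k$. For any real stepsizes, there are real numbers $c_i,\theta_i$ such that*

$$
\frac{q_r(z)}{p_N(z)}=\sum_{i=1}^N\frac{c_i}{1-\theta_iz},\qquad \sum_{i=1}^N|c_i|\le\sqrt{\frac{W_N}{W_r}}. \tag{6}
$$

*If all stepsizes are nonnegative, then so are all $\theta_i$.*

**Proof.** Summing (5) from $k$ to $N-1$ gives

$$
p_k-p_N=z\sum_{l=0}^{N-1}\Big(\sum_{j=\max\{k,l\}}^{N-1}\eta_j\Big)w_lp_l,\qquad 0\le k<N.
$$

For $0\le k,l<N$, put

$$
u_k=\sqrt{w_k}\,p_k(z),\qquad v_k=\sqrt{w_k},\qquad G_{kl}=\sqrt{w_kw_l}\sum_{j=\max\{k,l\}}^{N-1}\eta_j.
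$$

Then $(I-zG)u=p_N(z)v$. Let $e_k=\sqrt{w_k}/W_r$ for $k<r$, and $e_k=0$ otherwise. Since $q_r=e^Tu$, we obtain

$$
q_r(z)/p_N(z)=e^T(I-zG)^{-1}v.
$$

The matrix $G$ is real and symmetric. Expanding in an orthonormal eigenbasis gives the representation in (6), and the Cauchy–Schwarz inequality gives $\sum|c_i|\le\|e\|\|v\|=\sqrt{W_N/W_r}$.

Finally, $G=\sum_j\eta_jv^{(j)}(v^{(j)})^T$, where $v^{(j)}=(v_0,\dots,v_j,0,\dots,0)^T$. Hence $G\succeq0$ if all $\eta_j\ge0$. $\square$

Let $J=[1/L,1/\mu]$, and let $\Delta$ be one quarter of its length. Let $\omega$ be the arcsine distribution on $J$. This is the image of the uniform distribution of $\phi\in[0,2\pi]$ under $\phi\mapsto t_0+2\Delta\cos\phi$, where $t_0$ is the midpoint of $J$. We use the standard facts

$$
\int\ln|t-\theta|\,d\omega(t)\ge\ln\Delta\quad(\theta\in\mathbb C),\qquad \int\ln t\,d\omega(t)=\ln\frac\Delta\rho. \tag{7}
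$$

To check them, write $\theta=t_0+\Delta(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then $|t-\theta|=\Delta|\zeta|\,|1-e^{\mathrm i\phi}/\zeta|\,|1-e^{-\mathrm i\phi}/\zeta|$, so the first integral equals $\ln(\Delta|\zeta|)$. The point $\theta=0$ corresponds to $\zeta=-1/\rho$.

The next proof combines Jensen's formula with the interlacing of zeros and poles, a device familiar from the sum rules of Killip and Simon [9].

**Lemma 2.2.** *Let $R(t)=\sum_ic_i/(t-\theta_i)$ be a finite sum with real $c_i,\theta_i$. If $R\not\equiv0$ and $\sum|c_i|\le M$, then*

$$
\int\ln|R|\,d\omega\le\ln\frac{2M}{\Delta}.
$$

**Proof.** After an affine change of variable, it suffices to prove the bound $\ln(4M)$ for the interval $[-1,1]$. Separate the positive and negative coefficients to write $R=R_+-R_-$. The coefficients of $R_\pm$ are positive, with sums $M_\pm$ satisfying $M_++M_-\le M$. Define the rational functions

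$$
B_\pm(\zeta)=R_\pm\Big(\frac{\zeta+\zeta^{-1}}2\Big)+\frac{M\zeta}{1-\zeta^2}.
$$

Each is a positive combination of $\zeta/(1-\zeta^2)$ and of functions $\zeta/(1-2\theta\zeta+\zeta^2)$ with $\theta$ real. In the open unit disc, the imaginary part of each of these functions has the sign of $\operatorname{Im}\zeta$. On $(-1,1)$, away from poles, their derivatives are

$$
\frac{1+\zeta^2}{(1-\zeta^2)^2}>0,\qquad \frac{1-\zeta^2}{(1-2\theta\zeta+\zeta^2)^2}>0.
$$

Hence the zeros of $B_\pm$ in the disc are real and simple, and a pole lies between any two consecutive zeros. The origin is a zero, with $B_\pm'(0)=2M_\pm+M$. Every other zero can therefore be matched with its own pole of smaller modulus.

Jensen's formula remains valid for rational functions with zeros or poles on the circle. Applied to $B_\pm(\zeta)/\zeta$, with sums over its poles and zeros in the open disc, it gives

$$
\frac1{2\pi}\int_0^{2\pi}\ln|B_\pm(e^{\mathrm i\phi})|\,d\phi
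=\ln B_\pm'(0)+\sum_{\text{poles}}\ln|\zeta|-\sum_{\text{zeros}}\ln|\zeta|
\le\ln(2M_\pm+M).
$$

On the circle, $B_\pm=R_\pm(\cos\phi)+\mathrm iM/(2\sin\phi)$. Thus

$$
|B_+B_-|\ge|\operatorname{Im}(B_+\overline{B_-})|=\frac{M\,|R(\cos\phi)|}{2|\sin\phi|}.
$$

The mean of $\ln(2|\sin\phi|)$ is zero. Taking logarithms and averaging, we get

$$
\int\ln|R|\,d\omega\le\ln\frac{(2M_++M)(2M_-+M)}M\le\ln(4M).\qquad\square
$$

## 3. Lower bound analysis

In this section, we first bound the error of Algorithm 1 and then transfer the bound to the incremental method. Let $\nu$ be the distribution of $z=1/t$ when $t$ has distribution $\omega$. It is a probability measure with support $[\mu,L]$.

**Theorem 3.1.** *For all positive weights and all real stepsizes, the following statements hold.*

(a) *For every $N\ge1$,*

$$
\int p_N^2\,d\nu\ \ge\ \frac14\max_{1\le r\le N}\rho^{2r}\,\frac{W_r}{W_N}. \tag{8}
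$$

(b) *If $\kappa\ge16$ and all $w_k\ge1$, then for every $N\ge0$,*

$$
\int p_N^2\,d\nu\ \ge\ \frac1{90}\,\frac{\sqrt\kappa}{\sqrt\kappa+W_N}.
$$

(c) *For each $K\ge1$, there are a diagonal matrix $A$ of order $K+1$ with $\mu I\preceq A\preceq LI$ and a unit vector $u$, depending only on $K,\mu,L$, such that Algorithm 1 with $f(x)=\frac12\langle x,Ax\rangle$ and $x^0=u$ satisfies*

$$
\|x^N-x^*\|^2=\int p_N^2\,d\nu,\qquad 0\le N\le K.
$$

**Proof.** (a) Fix $r$ and let $M=\sqrt{W_N/W_r}$. Since $q_r(0)=1$ and $\deg q_r\le r-1$, the polynomial $Q(t)=t^{r-1}q_r(1/t)$ is monic of degree $r-1$. By Lemma 2.1,

$$
p_N(1/t)=\frac{Q(t)}{t^rR(t)},\qquad R(t)=\sum_i\frac{c_i}{t-\theta_i},\qquad \sum_i|c_i|\le M.
$$

Apply (7) to $t^r$ and to the linear factors of $Q$, and apply Lemma 2.2 to $R$. This yields

$$
\int\ln|p_N|\,d\nu\ \ge\ (r-1)\ln\Delta-r\ln\frac\Delta\rho-\ln\frac{2M}\Delta=\ln\frac{\rho^r}{2M}.
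$$

Now (8) follows from $\int p_N^2\,d\nu\ge\exp(2\int\ln|p_N|\,d\nu)$.

(b) The case $N=0$ is trivial. For $N\ge1$, take

$$
r=\min\{N,\lfloor\sqrt\kappa/4\rfloor\}. \tag{9}
$$

The quantity $\sqrt\kappa\ln(1/\rho)=2\sum_{j\ge0}\kappa^{-j}/(2j+1)$ decreases in $\kappa$. Comparing with $\kappa=16$ gives $\rho^{2r}\ge\rho^{\sqrt\kappa/2}\ge9/25$.

Either $r=N$, or $W_r\ge r\ge\sqrt\kappa/8$. In both cases $W_r/W_N\ge\sqrt\kappa/(8(\sqrt\kappa+W_N))$. So (8) gives the claim with the constant $9/800>1/90$.

(c) We use a discrete spectral measure, as in the classical bounds for Krylov methods [13]. Gaussian quadrature [17] provides nodes $z_0,\dots,z_K\in[\mu,L]$ and positive numbers $\tau_0,\dots,\tau_K$ such that $\sum_j\tau_jq(z_j)=\int q\,d\nu$ whenever $\deg q\le2K+1$. Take $A=\operatorname{diag}(z_j)$ and $u_j=\sqrt{\tau_j}$. Then $\|u\|=1$ and $\|p_N(A)u\|^2=\int p_N^2\,d\nu$. $\square$

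The choice $r=N$ in (8) recovers the classical bound of order $\rho^{2N}$. The choice (9) says that the relative squared error is at least a constant times the share of the total weight held by the first $\sqrt\kappa/4$ gradients.

**Theorem 3.2.** *For any $m,K\ge1$, there are a problem satisfying Assumption 1, with $n=m(K+1)$, and a point $x^0\ne x^*$ with the following property. For all indices $i_0,i_1,\dots$, all real $\gamma_0,\gamma_1,\dots$, and all $k\le K$, the iterates of (2), (4) satisfy*

$$
\frac{\|x^k-x^*\|^2}{\|x^0-x^*\|^2}\ \ge\ \frac{\rho^2}4\,\frac m{m+k}. \tag{10}
$$

*If $\kappa\ge16$, they also satisfy*

$$
\frac{\|x^k-x^*\|^2}{\|x^0-x^*\|^2}\ \ge\ \frac1{90}\,\frac{m\sqrt\kappa}{m\sqrt\kappa+k}. \tag{11}
$$

**Proof.** Take $A$ and $u$ from Theorem 3.1(c). Split $x$ into $m$ blocks $x_{[i]}\in\mathbb R^{K+1}$, and let

$$
f_i(x)=\tfrac12\langle x_{[i]},Ax_{[i]}\rangle,\qquad x^0=(u,\dots,u).
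$$

Then $x^*=0$ and $\|x^0\|^2=m$.

Fix $k\le K$ and a block $i$. Let $k_0<\dots<k_{N_i-1}$ be the iterations before $k$ at which component $i$ is selected, and put $k_{N_i}=k$ and $y^j=x_{[i]}^{k_j}$. The block does not move before it is first selected, so $y^0=u$. Since $g^l=\frac m{l+1}\sum_{j\le l}\nabla f_{i_j}(x^j)$, we have

$$
y^{j+1}=y^j-\eta_j\sum_{l=0}^jAy^l,\qquad \eta_j=\sum_{l=k_j}^{k_{j+1}-1}\frac{m\gamma_l}{l+1}.
$$

Thus $x_{[i]}^k$ is the result of $N_i$ iterations of Algorithm 1 with unit weights. Theorem 3.1, with $r=1$ in part (a), gives

$$
\|x_{[i]}^k\|^2\ge\frac{\rho^2}{4(1+N_i)},
\qquad\text{and, if }\kappa\ge16,\qquad
\|x_{[i]}^k\|^2\ge\frac1{90}\,\frac{\sqrt\kappa}{\sqrt\kappa+N_i}.
$$

Both bounds also hold when $N_i=0$. They are convex in $N_i$, and $\sum_iN_i=k$. Averaging over $i$ proves (10) and (11). $\square$

The problem is chosen before the stepsizes and the indices. Theorem 3.2 therefore covers the adaptive rule of [20], line searches, random or greedy orders, and rules that know $f$ completely. If $u$ is replaced by $A^{-1/2}u$, the same proof gives (10) and (11) for the relative objective error $(f(x^k)-f(x^*))/(f(x^0)-f(x^*))$.

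For prescribed weights and stepsizes, the worst relative squared error of Algorithm 1 under Assumption 1 is $\max_{[\mu,L]}p_N^2$. We next bound this quantity using only the share of the first gradient. The proof uses a special subharmonic function, in the tradition of sharp inequalities for conjugate functions [3].

**Theorem 3.3.** *Let the weights be positive and the stepsizes nonnegative. For $N\ge1$ and $\Lambda=W_N/w_0$,*

$$
\max_{z\in[\mu,L]}p_N(z)^2\ \ge\ \frac{(\ln\kappa)^2}{(\ln\kappa)^2+\pi^2\Lambda}. \tag{12}
$$

**Proof.** Let $\epsilon=\max_{[\mu,L]}|p_N|$. We may assume $\epsilon<1$, so that $p_N$ is not constant. Apply Lemma 2.1 with $r=1$, for which $q_1=1$. Since $1/p_N$ vanishes at infinity, the terms with $\theta_i=0$ sum to zero and can be dropped. With $\sigma_i=\theta_i^{-1/2}>0$, we obtain

$$
\Psi(\zeta):=\frac1{p_N(\zeta^2)}=\sum_i\frac{c_i\sigma_i}2\Big(\frac1{\sigma_i-\zeta}+\frac1{\sigma_i+\zeta}\Big),\qquad\sum_i|c_i|\le\sqrt\Lambda.
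$$

In particular, all zeros of $p_N$ are real and positive. In the upper half-plane, $|\operatorname{Im}\Psi|$ is bounded by the harmonic function

$$
h(\zeta)=\sum_i\frac{|c_i|\sigma_i}2\operatorname{Im}\Big(\frac1{\sigma_i-\zeta}-\frac1{\sigma_i+\zeta}\Big).
$$

Since $h(\mathrm iy)=\sum_i|c_i|\sigma_iy/(\sigma_i^2+y^2)$, we have

$$
\int_0^\infty h(\mathrm iy)\,\frac{dy}y\le\frac\pi2\sqrt\Lambda. \tag{13}
$$

Let $\psi(\zeta)=|\operatorname{Re}\sqrt{1-\zeta^2}|$. This function is continuous on $\mathbb C$ and does not depend on the branch of the root. Away from $\pm1$ it is locally the absolute value of a harmonic function, and at $\pm1$ it takes its minimum. Hence it is subharmonic. Moreover,

$$
\psi(\zeta)^2=\tfrac12\big(|1-\zeta^2|+\operatorname{Re}(1-\zeta^2)\big)\le1+(\operatorname{Im}\zeta)^2,
$$

and $\psi(t)=\sqrt{(1-t^2)_+}$ for real $t$.

Put $U=\psi(\epsilon\Psi)$, with $U=0$ at the poles of $\Psi$. On the real axis, $U$ is even and continuous, with values in $[0,1]$. In the upper half-plane, $U-\epsilon h$ is subharmonic and at most $1$. Its boundary values are those of $U$, except possibly at the points $\pm\sigma_i$ and $\infty$. The maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points [16]. So $U-\epsilon h$ is at most the Poisson integral of $U$, and

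$$
U(\mathrm iy)-\epsilon h(\mathrm iy)\le\frac2\pi\int_0^\infty\frac{y\,U(t)}{t^2+y^2}\,dt=\int_{\mathbb R}\frac{U(ye^\xi)}{\pi\cosh\xi}\,d\xi. \tag{14}
$$

We have $U(y)=U(0)+O(y^2)$ as $y\to0$ and $U(y)=1+O(y^{-2})$ as $y\to\infty$. Therefore

$$
\int_0^\infty\big(U(ye^\xi)-U(y)\big)\frac{dy}y=\xi\,(1-U(0)),
$$

and the corresponding integral of the absolute value is $O(1+|\xi|)$.

Now subtract $U(y)$ from (14) and integrate against $dy/y$. Since $1/(\pi\cosh\xi)$ is an even probability density, Fubini's theorem shows that the right side integrates to zero. By (13),

$$
\int_0^\infty\big(U(\mathrm iy)-U(y)\big)\frac{dy}y\le\frac\pi2\,\epsilon\sqrt\Lambda. \tag{15}
$$

Because $p_N(0)=1$ and its zeros are positive, $p_N(-y^2)\ge\max\{1,|p_N(y^2)|\}$. So the integrand in (15) is nonnegative, and $U(\mathrm iy)\ge\sqrt{1-\epsilon^2}$. For $y\in[\sqrt\mu,\sqrt L]$, we have $|\epsilon\Psi(y)|\ge1$ and hence $U(y)=0$. Thus (15) gives $\sqrt{1-\epsilon^2}\,\ln\kappa\le\pi\epsilon\sqrt\Lambda$, which is (12). $\square$

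## 4. Stepsizes attaining the bounds

In this section we give stepsizes that match the bounds of Section 3. The first schedule does not depend on the horizon.

**Theorem 4.1.** *Suppose that $w_{k+1}/w_k$ is nonincreasing and that $a>0$ satisfies $\sqrt\kappa\,w_k\le a+W_k$ for all $k$. Set*

$$
T_k=a+W_k+\frac{w_k}2,\qquad \eta_k=\frac1\mu\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big). \tag{16}
$$

*Then $p_N(z)^2\le5a/(a+W_N)$ for all $N\ge0$ and all $z\in[\mu,L]$.*

**Proof.** By scaling, assume $\mu=1$. Fix $z\in[1,\kappa]$ and write $p_k=p_k(z)$. Let $S_k=z\sum_{j\le k}w_jp_j$, with $S_{-1}=0$, and let $b_k=w_k/T_k\le\kappa^{-1/2}$. Define

$$
E_k=zT_kp_k^2+\frac{S_kS_{k-1}}{T_k}-\frac12p_k(S_k+S_{k-1}).
$$

Then $E_0=za$.

We first bound $E_k$ from below. Put $X=\sqrt{zT_k}\,p_k$ and $Y=(S_k+S_{k-1})/(2\sqrt{T_k})$. Then $S_k/\sqrt{T_k}$ and $S_{k-1}/\sqrt{T_k}$ are equal to $Y\pm\frac12\sqrt z\,b_kX$. Hence

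$$
E_k=\Big(1-\frac{zb_k^2}4\Big)X^2+Y^2-\frac{XY}{\sqrt z}\ \ge\ \frac{X^2}2+\Big(|Y|-\frac{|X|}2\Big)^2.
$$

Together with the Cauchy–Schwarz inequality, this gives

$$
zT_kp_k^2\le2E_k,\qquad \frac{S_k^2}{T_k}\le\Big(\Big(|Y|-\frac{|X|}2\Big)+|X|\Big)^2\le3E_k. \tag{17}
$$

Next we compute the change in $E_k$. Let $\tau=a+W_{k+1}$, so that $\tau=T_k+w_k/2=T_{k+1}-w_{k+1}/2$. Eliminating $S_{k-1}$ and $S_{k+1}$, we find

$$
\begin{aligned}
E_k&=z\tau p_k^2+S_k^2/T_k-(1+zb_k)p_kS_k,\\
E_{k+1}&=z\tau p_{k+1}^2+S_k^2/T_{k+1}-(1-zb_{k+1})p_{k+1}S_k.
\end{aligned}
$$

Since $p_k-p_{k+1}=\eta_kS_k$ and $\tau\eta_k=(b_k+b_{k+1})/2$, subtraction yields

$$
E_{k+1}-E_k=\frac z2(b_k-b_{k+1})\eta_kS_k^2=\frac z4(b_k^2-b_{k+1}^2)\frac{S_k^2}\tau\le\frac{3\kappa}4(b_k^2-b_{k+1}^2)_+E_k,
$$

where the inequality uses $\tau\ge T_k$ and (17).

The numbers $y_k=1/b_k-1/2$ satisfy $y_{k+1}=(y_k+1)w_k/w_{k+1}$, and $w_k/w_{k+1}$ is nondecreasing. So once $y_{k+1}\ge y_k$, this inequality holds for all later $k$. In other words, once $b_k$ stops increasing, it never increases again. It follows that $\sum_k(b_k^2-b_{k+1}^2)_+\le1/\kappa$, and hence $E_N\le e^{3/4}za$. By (17),

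$$
p_N^2\le\frac{2e^{3/4}a}{T_N}\le\frac{5a}{a+W_N}.\qquad\square
$$

For given weights, let $\mathcal E_N$ be the infimum of $\max_{[\mu,L]}p_N^2$ over all real stepsizes.

**Corollary 4.2.** *Let $\kappa\ge16$ and $N\ge1$.*

(a) *If $w_k=\beta^{-k}$ with $1\le\beta^{-1}\le1+\kappa^{-1/2}$, which includes uniform weights, then*

$$
\frac1{90}\,\frac{\sqrt\kappa}{\sqrt\kappa+W_N}\le\mathcal E_N\le5\,\frac{\sqrt\kappa}{\sqrt\kappa+W_N}.
$$

(b) *If $w_k=(k+1)^{s-1}$ with $s\ge1$, then, with constants depending only on $s$,*

$$
\mathcal E_N=\Theta\Big(\Big(\frac{\sqrt\kappa}{\sqrt\kappa+N}\Big)^{s}\Big).
$$

(c) *Run (2), (4) in cyclic order with*

$$
\gamma_{(j+1)m-1}=\frac{j+1}{\mu(\sqrt\kappa+j+\frac12)(\sqrt\kappa+j+\frac32)},\qquad j=0,1,\dots,
$$

*and $\gamma_k=0$ for all other $k$. Under Assumption 1, for every $k\ge0$,*

$$
\|x^k-x^*\|^2\le7\,\frac{m\sqrt\kappa}{m\sqrt\kappa+k}\,\|x^0-x^*\|^2.
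$$

**Proof.** (a) The lower bound is Theorem 3.1(b). Since $w_k-1=(\beta^{-1}-1)W_k$, Theorem 4.1 applies with $a=\sqrt\kappa$.

(b) We have $k^s/s\le W_k\le k^s$. With $r$ as in (9), inequality (8) gives $\mathcal E_N\ge\frac9{100s}(r/N)^s$, and $r/N\ge\sqrt\kappa/(8(\sqrt\kappa+N))$.

For the upper bound, take $a=(s(\sqrt\kappa+1))^s$. The number $(\sqrt\kappa+1)w_k$ is at most $W_{k+1}$ if $k+1\ge s(\sqrt\kappa+1)$, and at most $a$ otherwise. Thus $\sqrt\kappa\,w_k\le a+W_k$, and Theorem 4.1 gives $\mathcal E_N\le5a/(a+N^s/s)$.

(c) All gradients in a pass are evaluated at the same point. So the points $x^{jm}$ are the iterates of Algorithm 1 with unit weights and the stepsizes (16) for $a=\sqrt\kappa$. Apply Theorem 4.1 with $N=\lfloor k/m\rfloor$, and use $\sqrt\kappa+\lfloor k/m\rfloor\ge\frac34(\sqrt\kappa+k/m)$. $\square$

By (11) and part (c), for $\kappa\ge16$ and $\varepsilon\le1/180$, the number of iterations that the best rule needs to guarantee relative squared error $\varepsilon$ lies between

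$$
\frac{m\sqrt\kappa}{180\,\varepsilon}\qquad\text{and}\qquad\frac{7m\sqrt\kappa}\varepsilon.
$$

In particular, adaptive stepsizes and orders gain at most a constant factor over a fixed schedule.

For $m>1$, the schedule in part (c) has zero steps, whereas [20] requires $\alpha_k>0$. On a given problem and horizon, sufficiently small positive steps can replace them, by continuity. The next result shows that the exponent is also attained by a classical diminishing stepsize, and on nonquadratic problems.

**Theorem 4.3.** *Let $P\equiv0$ and let each $\nabla f_i$ be Lipschitz on $\mathbb R^n$. Suppose that $f$ is $\mu$-strongly convex and has a Lipschitz Hessian near $x^*$. Run (2)–(3) in cyclic order with $H^k=\mu I$ and $\alpha_k=1/(k+1)$. Then $\|x^k-x^*\|^2=O(1/k)$, with a constant depending on the problem and on $x^0$.*

**Proof.** We may assume $\mu=1$, $x^*=0$ and $f(0)=0$. Below, $C$ denotes constants that do not depend on the iteration. The state $u^k=(x^k,g^{k-1})$ satisfies

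$$
u^{k+1}=u^k+\frac{\Phi_{i_k}(u^k)}{k+1}+O\Big(\frac{1+\|u^k\|}{(k+1)^2}\Big),\qquad \Phi_i(x,g)=(-g,\ m\nabla f_i(x)-g).
$$

Let $v^j=u^{jm}$ for $j\ge1$. The maps $\Phi_i$ are Lipschitz, so $\|u^k-v^j\|\le C(1+\|v^j\|)/j$ for $jm\le k\le(j+1)m$. Summing over one pass gives

$$
v^{j+1}=v^j+\frac{\Phi(v^j)}j+O\Big(\frac{1+\|v^j\|}{j^2}\Big),\qquad \Phi(x,g)=(-g,\ \nabla f(x)-g). \tag{18}
$$

For $v=(x,g)$, let $V(v)=f(x)+\frac12\|g\|^2-\frac12\langle x,g\rangle$. Then $\frac14\|v\|^2\le V(v)\le C\|v\|^2$, and

$$
D(v):=\langle\nabla V(v),\Phi(v)\rangle=-\tfrac12\big(\|g\|^2+\langle x,\nabla f(x)\rangle-\langle x,g\rangle\big)=-V(v)+f(x)-\tfrac12\langle x,\nabla f(x)\rangle.
$$

Both $\nabla V$ and $\Phi$ are Lipschitz and vanish at $0$. Write $V_j=V(v^j)$. From (18) and the inequality $2\|v\|j^{-2}\le\|v\|^2j^{-3/2}+j^{-5/2}$, we get

$$
V_{j+1}\le V_j+D(v^j)/j+Cj^{-3/2}V_j+Cj^{-5/2}. \tag{19}
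$$

We use the following fact twice. Suppose that $0<\delta\le1$, that the numbers $e_j\ge0$ are summable, and that $V_{j+1}\le(1-\delta/j+e_j)V_j+Cj^{-5/2}$ for large $j$. Then $V_j=O(j^{-\delta})$, because $Z_j=j^\delta V_j$ satisfies $Z_{j+1}\le(1+2e_j)Z_j+2Cj^{-3/2}$.

By strong convexity, the first expression for $D$ gives $D(v)\le-\frac14\|v\|^2\le-\delta V(v)$ for some $\delta\in(0,1]$. Hence (19) implies $V_j=O(j^{-\delta})$.

Near the origin, $|f(x)-\frac12\langle x,\nabla f(x)\rangle|\le C\|x\|^3$. The second expression for $D$ now gives $D(v^j)\le-(1-Cj^{-\delta/2})V_j$ for large $j$. Using (19) again, we obtain $V_j=O(1/j)$. Since $\|u^k-v^j\|=O(1/j)$ within a pass, the result follows. $\square$

Finally, we show that the constant in Theorem 3.3 is optimal. The weights in the proof are those of the lightest string with a prescribed spectrum, a classical construction in inverse vibration theory [5, 6].

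**Theorem 4.4.** *Fix $\kappa>1$. For each $N$, there are positive weights and positive stepsizes, depending on $N$, such that $\Lambda=W_N/w_0\to\infty$ and the ratio of the two sides of (12) tends to $1$ as $N\to\infty$.*

**Proof.** Let $z(\phi)=\frac{L+\mu}2-\frac{L-\mu}2\cos\phi$. Let $p$ be the Chebyshev polynomial of degree $N$ for $[\mu,L]$, scaled so that $p(0)=1$. Then $p(z(\phi))=\epsilon_N\cos N\phi$, where $\epsilon_N=2/(\rho^N+\rho^{-N})\to0$. Its zeros are $z_i=z(\phi_i)$, where $\phi_i=(2i-1)\pi/(2N)$ for $1\le i\le N$.

Let $\ell_i$ be the Lagrange basis polynomials for these nodes. Put $c_i=\ell_i(0)=-1/(z_ip'(z_i))$ and $M=\sum|c_i|$. Since $|p'(z_i)|=N\epsilon_N/z'(\phi_i)$,

$$
\epsilon_NM=\frac1N\sum_{i=1}^N\frac{z'(\phi_i)}{z(\phi_i)}\ \longrightarrow\ \frac1\pi\int_0^\pi\frac{z'(\phi)}{z(\phi)}\,d\phi=\frac{\ln\kappa}\pi. \tag{20}
$$

It therefore suffices to realize $p$ as a residual polynomial with $w_0=1$ and $W_N=M^2$.

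The form $[q,\tilde q]=M^{-1}\sum_i|c_i|q(z_i)\tilde q(z_i)$ is an inner product on the polynomials of degree less than $N$. Let $p_0,\dots,p_{N-1}$ be its orthogonal polynomials. Their zeros lie in $(\mu,L)$, so we can normalize them by $p_k(0)=1$. Set $p_N=p$, and for $k<N$ set

$$
w_k=\frac1{[p_k,p_k]},\qquad B_k=\sum_{j\le k}w_jp_j.
$$

Then $w_0=1$, and $[B_k,q]=q(0)$ whenever $\deg q\le k$.

Both $B_k$ and $(p_k-p_{k+1})/z$ have degree $k$ and are orthogonal to $z,z^2,\dots,z^k$. For $k=N-1$, this uses the fact that $p_N$ vanishes at the nodes. Hence the two polynomials are proportional. Their leading coefficients both have sign $(-1)^k$, so (5) holds with some $\eta_k>0$.

Finally, $[B_{N-1},\ell_i]=c_i$ gives $B_{N-1}(z_i)=M\operatorname{sign}c_i$. Thus

$$
W_N=B_{N-1}(0)=[B_{N-1},B_{N-1}]=M^2.\qquad\square
$$

## 5. Conclusions and extensions

We have shown that, with scalar scaling and no regularizer, the running average method has complexity $\Theta(m\sqrt\kappa/\varepsilon)$ on quadratic sums with $\kappa\ge16$. Good stepsizes give the accelerated dependence on the condition number, but no stepsizes give a dimension-free linear rate. The obstruction is the weight that the average keeps on its earliest gradients. To remove it within Algorithm 1, the total weight must grow exponentially, by (8).

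Several questions remain. Our lower bounds concern the iterates themselves, and they do not cover an averaged or extrapolated output. For adaptive rules, our hard problem has a dimension that grows with the horizon, and we do not know the smallest dimension that suffices. Does the uniform bound in Corollary 4.2(c) hold for all strongly convex functions with Lipschitz gradient? Finally, a strongly convex regularizer enters (3) without being averaged, and it would be interesting to know how much it can improve the exponent.
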